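\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that the set of separable states\\ has no semidefinite representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi proved that the set of separable states on $\CC^n\otimes\CC^m$ has no finite semidefinite representation when $n,m\ge 2$ and $n+m>5$. We give a short, self-contained proof of this theorem that uses no semialgebraic geometry, no Puiseux expansions and no semidefinite programming duality. All dimensions, including the critical cases $3\times 3$ and $4\times 2$, are treated at once, by means of a single sextic in two real variables.
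\end{abstract}

\section{Introduction}

A bipartite quantum state is \emph{separable} if it is a mixture of product states, and entangled otherwise. The separable states on $\CC^n\otimes\CC^m$ thus form the compact convex set
\[
\Sep(n,m)=\conv\left\{xx^\dagger\otimes yy^\dagger : x\in\CC^n,\ y\in\CC^m,\ |x|=|y|=1\right\}.
\]
It is contained in the set $\PPT(n,m)$ of states whose partial transpose is positive semidefinite \cite{Per}. The two sets coincide when $\min(n,m)=1$, where every state is separable, and when $n+m\le5$ \cite{Wor,HHH}. In these dimensions separability is therefore described by a linear matrix inequality.

\paragraph{Semidefinite programming}
More generally, one can allow auxiliary variables. A \emph{semidefinite representation}, or \emph{lift}, of a convex set $C$ is an identity
\begin{equation}\label{eq:lift}
C=\pi(S),\qquad S=\left\{w\in\RR^N : M(w):=M_0+w_1M_1+\dots+w_NM_N\succeq0\right\},
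\end{equation}
where $\pi$ is linear and the $M_i$ are Hermitian matrices of some finite size. Helton and Nie \cite{HN} conjectured that every convex semialgebraic set has a lift, and Scheiderer \cite{Sch} found the first counterexamples. Building on his method, Fawzi settled the question for separable states.

\begin{theorem}[Fawzi \cite{Faw}]\label{thm:main}
If $n,m\ge2$ and $n+m>5$, then $\Sep(n,m)$ has no semidefinite representation. Consequently $\Sep(n,m)$ has no semidefinite representation whenever $\Sep(n,m)\ne\PPT(n,m)$.
\end{theorem}

\paragraph{Earlier proofs}
The proof in \cite{Faw} has two parts. The first is a general obstruction. Semidefinite programming duality turns a lift into sum-of-squares certificates with bounded coefficients, which are then analyzed with three theorems of semialgebraic geometry: semialgebraic choice, smoothness almost everywhere, and Puiseux expansion. The second part supplies examples. It uses Choi's polynomial \cite{Choi} for $3\times3$ and a map of Ha and Kye \cite{HK} for $4\times2$. Their positivity is quoted from the literature, and the second needs a further computation with its zeros, since dehomogenization can turn it into a sum of squares.

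The first part is also sketched in the survey \cite{FGPST}. Scheiderer's original obstruction uses duality, smooth morphisms of varieties and real closed fields. A different one, due to Bodirsky, Kummer and Thom \cite{BKT}, uses Hahn series and Tarski's transfer principle. The lower bounds in \cite{HNW,GHR} concern approximations in large dimension and do not imply Theorem~\ref{thm:main}.

\paragraph{Contributions}
We give a proof of Theorem~\ref{thm:main} that simplifies both parts and depends on none of these results. The obstruction is proved using minimal polynomials, Gaussian elimination, and the separation of a point from a compact convex set. The two examples are replaced by the single polynomial
\begin{equation}\label{eq:p}
p(a,b)=b^2(a^2+b^2)^2+8a^4-6a^2b^2+a^2,
\end{equation}
whose properties take a few lines to check.

\paragraph{Main technical result}
We use the obstruction in the following form.

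\begin{theorem}[General theorem]\label{thm:general}
Let $\mu$ be a polynomial map from $\RR^d$ to a finite-dimensional real vector space, and let $C$ be a convex set containing $\mu(\RR^d)$. Let $p\in\RR[u_1,\dots,u_d]$ be a polynomial that is not a sum of squares. Assume that for every $s\in\RR^d$ and $\epsilon>0$ there is an affine function $\ell$, nonnegative on $C$, such that
\begin{equation}\label{eq:hyp}
\ell(\mu(u))=p\left(\frac{u-s}{\epsilon}\right)\qquad\text{for all }u\in\RR^d.
\end{equation}
Then $C$ has no semidefinite representation.
\end{theorem}

\begin{remark}
This statement is a variant of Scheiderer's criterion (see \cite[Section 4]{Sch} and \cite{BKM}), and our contribution to it is the proof. It contains the general Theorems 2 and 3 of \cite{Faw}. There $\mu$ lists a downward closed set of monomials, $C$ is the closed convex hull of its image, and $p$ is a nonnegative combination of these monomials, in the sense that $p\ge0$ everywhere. The span of such a set of monomials is stable under translations and dilations, which gives \eqref{eq:hyp}.
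\end{remark}

\paragraph{Overview of proof}
There are three steps. We indicate for each the earlier ideas on which it draws.
\begin{itemize}
\item A lift gives a solution of the equations $\pi(w)=\mu(u)$, $M(w)=FF^\T$ for every $u$. One solution at one generic point $s$ extends to a formal power series solution at $u=s+t$. Equations of this kind appear in \cite[Proposition 3.2]{Sch}, where they are credited to Hanselka. The extension is the classical argument that constructs coefficient fields in characteristic zero \cite{Coh}.
\item We apply a suitable linear functional to this formal solution and obtain a point of $S$ whose image violates an inequality valid on $C$. Shrinking $p$ towards a generic point is Scheiderer's idea. Applying a positivity-preserving map to a solution, instead of dualizing, is the approach of \cite{BKT}, and our argument with lowest-order terms is analogous to their Lemma 2.5 and Theorem 2.13.
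\item We restrict to the face of the separable cone determined by the product vectors $(1,z,\dots,z^{n-1})\otimes(1,z,\dots,z^{m-1})$, and apply Theorem~\ref{thm:general} to \eqref{eq:p} with $z=a+\mathrm{i}b$. This face corresponds to the separable symmetric states of $n+m-2$ qubits; symmetric states were used to construct entangled PPT states in \cite{TG,TAH}. The polynomial \eqref{eq:p} is obtained by adding $a^4b^2+2a^2b^4$ to a rescaled dehomogenization of Motzkin's form \cite{Mot}.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} constructs formal solutions of polynomial equations, and Section~\ref{sec:lifts} applies them to lifts. Sections~\ref{sec:general} and~\ref{sec:main} prove Theorems~\ref{thm:general} and~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We write $\RR[[t]]$ for the ring of formal power series in $t=(t_1,\dots,t_d)$. No question of convergence will arise. A series is invertible if its constant term is nonzero.

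We also use Hensel's lemma: if $H\in\RR[[t]][X]$ reduces to $h\in\RR[X]$ at $t=0$, and $\gamma$ is a simple real root of $h$, then $H$ has a root in $\RR[[t]]$ with constant term $\gamma$. To see this, substitute $X=\gamma+\gamma_1+\gamma_2+\cdots$, with $\gamma_j$ homogeneous of degree $j$. The degree $j$ part of the result is $h'(\gamma)\gamma_j$ plus an expression in $\gamma_1,\dots,\gamma_{j-1}$, so we can solve for the $\gamma_j$ in turn.

\begin{proposition}\label{prop:formal}
Let $Q(u,v)=0$ be a finite system of real polynomial equations that has a solution $v\in\RR^k$ for every $u\in\RR^d$. Then there are $s\in\RR^d$ and $v(t)\in\RR[[t]]^k$ such that $Q(s+t,v(t))=0$.
\end{proposition}

\begin{proof}
Let $K\subset\RR$ be the field generated by the coefficients of $Q$. It is countable, so we can choose $s_1,\dots,s_d\in\RR$ algebraically independent over $K$. Fix $c\in\RR^k$ with $Q(s,c)=0$, and put $K_j=K(s,c_1,\dots,c_j)$. For $j=0,\dots,k$ we construct a ring homomorphism $\phi:K_j\to\RR[[t]]$ that fixes $K$, sends $s_i$ to $s_i+t_i$, and satisfies
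\begin{equation}\label{eq:const}
\text{the constant term of $\phi(\alpha)$ is $\alpha$, for every $\alpha$.}
\end{equation}
Applying $\phi$ to the identity $Q(s,c)=0$ then proves the claim, with $v(t)=\phi(c)$.

Note that it is enough to check \eqref{eq:const} on generators. Moreover, a homomorphism on a subring of $\RR$ that satisfies \eqref{eq:const} sends nonzero elements to invertible series, so it extends to the field of fractions, still satisfying \eqref{eq:const}.

By algebraic independence, $s_i\mapsto s_i+t_i$ defines $\phi$ on $K[s]$, and hence on $K_0$. Suppose that $\phi$ is defined on $K_j$, and let $\gamma=c_{j+1}$. If $\gamma$ is transcendental over $K_j$, we send it to the constant series $\gamma$. This defines $\phi$ on $K_j[\gamma]$, and hence on $K_{j+1}$. Otherwise $\gamma$ is a simple root of its minimal polynomial $h\in K_j[X]$. Let $H$ be obtained by applying $\phi$ to the coefficients of $h$. By \eqref{eq:const}, $H$ reduces to $h$ at $t=0$, so it has a root in $\RR[[t]]$ with constant term $\gamma$. Sending $\gamma$ to this root defines $\phi$ on $K_{j+1}\cong K_j[X]/(h)$.
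\end{proof}

\section{Semidefinite lifts}\label{sec:lifts}

We may assume that the matrices in \eqref{eq:lift} are real symmetric, because a Hermitian matrix $A+\mathrm{i}B$, with $A$ and $B$ real, is positive semidefinite exactly when $\left[\begin{smallmatrix}A&-B\\ B&A\end{smallmatrix}\right]$ is.

A convex set contains the averages of its points. The next statement says that a set with a lift also contains certain formal averages. Linear functionals are applied to vectors of series coordinate by coordinate.

\begin{proposition}\label{prop:lift}
Let $\mu$ be a polynomial map on $\RR^d$, and assume that $C\supseteq\mu(\RR^d)$ has a semidefinite representation. Then there are $s\in\RR^d$ and a finite-dimensional subspace $V\subset\RR[[t]]$ containing $1$, such that
\[
\Lambda\bigl(\mu(s+t)\bigr)\in C
\]
for every linear functional $\Lambda:\RR[[t]]\to\RR$ with $\Lambda(1)=1$ and $\Lambda(f^2)\ge0$ for all $f\in V$.
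\end{proposition}

\begin{proof}
Take a representation \eqref{eq:lift} with real $r\times r$ matrices. For every $u\in\RR^d$ there are $w\in\RR^N$ and $F\in\RR^{r\times r}$ with $\pi(w)=\mu(u)$ and $M(w)=FF^\T$. Proposition~\ref{prop:formal} gives a point $s$, and $w(t)$, $F(t)$ with entries in $\RR[[t]]$, such that
\[
\pi(w(t))=\mu(s+t),\qquad M(w(t))=F(t)F(t)^\T.
\]
Let $V$ be spanned by $1$ and the entries of $F(t)$. Given $\Lambda$ as in the statement, put $w^*=\Lambda(w(t))\in\RR^N$. Since $M$ is affine and $\Lambda(1)=1$, every $\xi\in\RR^r$ satisfies
\[
\xi^\T M(w^*)\xi=\Lambda\bigl(\xi^\T M(w(t))\xi\bigr)=\sum_{j=1}^r\Lambda\Bigl(\bigl(F(t)^\T\xi\bigr)_j^2\Bigr)\ge0.
\]
Hence $w^*\in S$, and $\Lambda(\mu(s+t))=\pi(w^*)\in C$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

It remains to find a functional that is positive on the squares from $V$ and negative on a shrunken copy of $p$. It exists because, at small scales, the series in a suitable basis of $V$ behave like linearly independent polynomials.

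\begin{proposition}\label{prop:functional}
Let $V\subset\RR[[t]]$ be a finite-dimensional subspace, and assume that $p\in\RR[t]$ is not a sum of squares of polynomials. Then there are $\epsilon>0$ and a linear functional $\Lambda:\RR[[t]]\to\RR$ such that $\Lambda(f^2)>0$ for all nonzero $f\in V$, and $\Lambda(p(t/\epsilon))<0$.
\end{proposition}

\begin{proof}
List the monomials in order of nondecreasing degree. Gaussian elimination gives a basis $f_1,\dots,f_k$ of $V$ whose members begin with distinct monomials. Let $g_i$ be the lowest nonzero homogeneous part of $f_i$, and let $d_i$ be its degree. The polynomials $g_i$ also begin with distinct monomials, so they are linearly independent.

Choose an integer $D\ge\max(\deg p,2d_1,\dots,2d_k)$. In the space of polynomials of degree at most $D$, consider the compact set
\[
Z=\{-p\}\cup\Bigl\{\Bigl(\sum_i\lambda_ig_i\Bigr)^2 : \lambda\in\RR^k,\ |\lambda|=1\Bigr\}.
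\]
Its convex hull is compact and does not contain $0$, because $p$ is not a sum of squares and a nonempty sum of nonzero squares is nonzero. So some linear functional $L$ is strictly positive on $Z$. This means that $L(p)<0$ and that the matrix $[L(g_ig_j)]$ is positive definite.

Extend $L$ to $\RR[[t]]$ by discarding all terms of degree greater than $D$, and set
\[
\Lambda(f)=L\bigl(f(\epsilon t)\bigr).
\]
Then $\Lambda(p(t/\epsilon))=L(p)<0$ for every $\epsilon>0$. Since $f_if_j$ equals $g_ig_j$ plus terms of degree greater than $d_i+d_j$, the quantity $\epsilon^{-d_i-d_j}\Lambda(f_if_j)$ is a polynomial in $\epsilon$ with constant term $L(g_ig_j)$. For small $\epsilon>0$ the matrix $[\epsilon^{-d_i}\Lambda(f_if_j)\epsilon^{-d_j}]$ is therefore positive definite, and so is $[\Lambda(f_if_j)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $C$ has a semidefinite representation. Take $s$ and $V$ from Proposition~\ref{prop:lift}, and then $\epsilon$ and $\Lambda$ from Proposition~\ref{prop:functional}. As $1\in V$, we have $\Lambda(1)>0$, and we normalize so that $\Lambda(1)=1$. Then $\Lambda(\mu(s+t))\in C$, and the function $\ell$ in \eqref{eq:hyp} gives the contradiction
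\[
0\le\ell\bigl(\Lambda(\mu(s+t))\bigr)=\Lambda\bigl(\ell(\mu(s+t))\bigr)=\Lambda\bigl(p(t/\epsilon)\bigr)<0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We identify $(a,b)\in\RR^2$ with $z=a+\mathrm{i}b\in\CC$. Let $\mathcal H$ be the space of polynomials in $\RR[a,b]$ that are complex linear combinations of the monomials $z^k\bar z^l$ with $0\le k,l\le4$. It is stable under the substitutions $z\mapsto(z-s)/\epsilon$, for $s\in\CC$ and $\epsilon>0$.

\begin{proposition}\label{prop:p}
The polynomial $p=b^2(a^2+b^2)^2+8a^4-6a^2b^2+a^2$ belongs to $\mathcal H$, is nonnegative on $\RR^2$, and is not a sum of squares.
\end{proposition}

\begin{proof}
The first term equals $-\frac14(z-\bar z)^2z^2\bar z^2$, and the others have total degree at most $4$, so $p\in\mathcal H$. By the arithmetic--geometric mean inequality,
\[
p\ge b^6+8a^4+a^2-6a^2b^2\ge3(8a^6b^6)^{1/3}-6a^2b^2=0.
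\]

Suppose that $p$ is a sum of squares. The polynomials being squared have degree at most $3$, so $p=\bigl|\sum_{i+j\le3}a^ib^jv_{ij}\bigr|^2$ for some real vectors $v_{ij}$. From $p(0,b)=b^6$ we get $v_{00}=v_{01}=v_{02}=0$, and the absence of $a^6$ gives $v_{30}=0$. The coefficients of $a^2$, $a^4b^2$ and $b^6$ now show that $v_{10}$, $v_{21}$ and $v_{03}$ are unit vectors. Those of $a^2b^4$ and $a^2b^2$ give
\[
|v_{12}|^2+2\langle v_{21},v_{03}\rangle=2,\qquad |v_{11}|^2+2\langle v_{10},v_{12}\rangle=-6.
\]
The first equation implies $|v_{12}|\le2$ and the second implies $|v_{12}|\ge3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n,m\ge2$ and $n+m\ge6$. Index the coordinates of $\CC^n\otimes\CC^m$ by the pairs $(i,j)$ with $0\le i<n$ and $0\le j<m$, and put
\[
\psi(z)=(1,z,\dots,z^{n-1})\otimes(1,z,\dots,z^{m-1})=(z^{i+j})_{i,j},\qquad \mu(z)=\psi(z)\psi(z)^\dagger.
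\]
Thus $\mu$ is a polynomial map from $\RR^2$ to the Hermitian matrices. Every $\psi(z)$ lies in the subspace
\[
U=\left\{\xi : \xi_{i+1,j}=\xi_{i,j+1}\ \text{ for } 0\le i\le n-2,\ 0\le j\le m-2\right\}.
\]
Hence every $\mu(z)$ lies in the convex cone
\[
C=\left\{\rho\in\RR_{\ge0}\cdot\Sep(n,m) : \range\rho\subseteq U\right\}.
\]

\medskip\noindent\textbf{A lift of $\Sep(n,m)$ gives a lift of $C$.}
Suppose that $\Sep(n,m)=\pi(S)$ as in \eqref{eq:lift}. Then
\[
\RR_{\ge0}\cdot\Sep(n,m)=\Bigl\{\pi(w) : w_0M_0+\sum_{i\ge1}w_iM_i\succeq0\ \text{ for some } w_0\ge0\Bigr\}.
\]
Indeed, each $w_0>0$ contributes $w_0\,\Sep(n,m)$. If $w_0=0$, then $S+\RR_{\ge0}w\subseteq S$, so $\pi(w)=0$ because $\Sep(n,m)$ is bounded. Finally, the condition $\range\pi(w)\subseteq U$ is a system of linear equations in $w$, and scalar linear constraints can be appended to a matrix inequality as diagonal blocks.

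\medskip\noindent\textbf{A linear function that is nonnegative on all $\mu(z)$ is nonnegative on $C$.}
Any $\rho\in C$ is a sum of terms $\xi\xi^\dagger$ with $\xi=x\otimes y\ne0$. Each such $\xi$ lies in the range of $\rho$, hence in $U$, so that
\[
x_{i+1}y_j=x_iy_{j+1}\qquad(0\le i\le n-2,\ 0\le j\le m-2).
\]
Suppose first that $y_j\ne0$ for some $j\le m-2$, and let $z=y_{j+1}/y_j$. Then $x=x_0(1,z,\dots,z^{n-1})$ with $x_0\neq0$, and the equations with $i=0$ give $y=y_0(1,z,\dots,z^{m-1})$. So $\xi$ is a multiple of $\psi(z)$. Otherwise only the last coordinate of $y$ is nonzero, and the equations with $j=m-2$ show that the same holds for $x$. Then $\xi$ is a multiple of $\lim_{z\to\infty}z^{-(n+m-2)}\psi(z)$. In both cases $\xi\xi^\dagger$ is a limit of positive multiples of matrices $\mu(z)$, which proves the claim.

\medskip\noindent\textbf{The cone $C$ has no lift.}
Since $n+m-2\ge4$, the sum $i+j$ takes each of the values $0,\dots,4$. So every monomial $z^k\bar z^l$ with $k,l\le4$ is an entry of $\mu(z)$. Every $q\in\mathcal H$ can therefore be written as $\ell\circ\mu$, where $\ell$ is the real part of a linear combination of matrix entries. If $q$ is nonnegative, then $\ell\ge0$ on $C$ by the previous step. By Proposition~\ref{prop:p}, this applies to $q(z)=p((z-s)/\epsilon)$ for all $s\in\CC$ and $\epsilon>0$, and $p$ is not a sum of squares. Theorem~\ref{thm:general} shows that $C$ has no semidefinite representation. By the first step, neither does $\Sep(n,m)$.
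\end{proof}

\end{document}
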